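# Rothblum's system stays TDI when degree and stability constraints are dropped without adding integer solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Király and Pap proved that Rothblum's description of the stable marriage polytope is totally dual integral (TDI). We ask how much of the description is needed for this, for simple bipartite graphs with strict preferences. We show that if degree and stability constraints are omitted, the variables remain non-negative, and no new integer solution appears, then the remaining system still describes the polytope and is still TDI. More generally, such a subsystem is TDI whenever its integer solutions are matchings that do not block one another. As an application, we decide in quadratic time whether a given set of potential blocking pairs suffices to enforce stability.

## 1 Introduction

Stable matchings exist in every bipartite preference system by the theorem of Gale and Shapley [8]. Vande Vate [15] and Rothblum [13] described their convex hull by non-negativity, degree and stability constraints, and Király and Pap [11] proved that Rothblum's system is TDI. Chen, Ding, Hu and Zang [4] extended this to the non-bipartite instances where the system defines an integral polytope, and Xiao [16] extended it to bipartite multigraphs and to certain kernel problems. Barbato and Lancini [3] showed that the polytope is box-TDI. Its dimension, facets and minimal descriptions were determined by Eirinakis, Magos, Mourtos and Miliotis [6].

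The dual solutions constructed in [11] use only selected stability constraints, so it is natural to ask which constraints may be left out. An obvious necessary condition is that every integer solution of the remaining system is a stable matching. It is far from obvious that this should suffice. The matchings that satisfy a prescribed set of stability constraints are the *socially stable* matchings of Askalidis et al. [2], and finding a largest one is NP-hard. Moreover, the polytope is not full-dimensional, and the equations of its affine hull have to be forced by whichever inequalities remain.

We prove that the condition is sufficient, as long as the non-negativity constraints are kept (Theorem 3.3). In fact, a subsystem of this kind is TDI whenever its integer solutions form an internally stable set of matchings in the sense of von Neumann and Morgenstern (see [7] for this notion). The proof uses Rothblum's theorem, and gives the theorem of Király and Pap as a special case. When all degree constraints are kept, we also characterize the sufficient sets of stability constraints by means of rotations (Theorem 3.5). This decides in quadratic time whether every socially stable matching is stable. In contrast, it is NP-complete to decide whether a *given* edge blocks some socially stable matching, and it is NP-hard to find a smallest sufficient set (Theorem 4.1).

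Throughout, $G=(U,V;E)$ is a simple bipartite graph. Every node $w$ has a linear order $<_w$ on the set $\delta(w)$ of its edges, in which smaller means better. Subgraphs inherit these orders. In the notation $uv$ for an edge, $u\in U$ and $v\in V$. If $e\le_w f$, then $e$ *dominates $f$ at $w$*, and so does every edge set containing $e$. The set of edges dominating $f$ at some endnode is denoted by $\varphi(f)$. An edge *blocks* the edge sets that do not dominate it, and a matching without blocking edges is *stable*. The edge of a matching $M$ at a covered node $w$ is $M(w)$.

We identify edge sets with their incidence vectors. Let $P$ be the convex hull of the stable matchings, and let $E_{st}$ be their union, the set of *stable edges*. For $x\in\mathbb R^E$ put
$$d_w(x)=x(\delta(w)),\qquad s_e(x)=x(\varphi(e))-1 .$$
We write $x(<_w e)$ for the sum of $x$ over the edges better than $e$ at $w$, and use $x(\le_w e)$ and $x(>_w e)$ similarly. For $W\subseteq U\cup V$ and $F\subseteq E$, the *subsystem* $S(W,F)$ is
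$$x\ge 0,\qquad d_w(x)\le 1\quad (w\in W),\qquad s_e(x)\ge 0\quad (e\in F).\tag{1}$$
It is *exact* if its integer solutions are precisely the stable matchings. It is *internally stable* if its integer solutions are matchings and no edge of one of them blocks another. Every exact subsystem is internally stable. Rothblum's theorem states that $S(U\cup V,E)$ describes $P$. The solutions of $S(U\cup V,\emptyset)$ are the *fractional matchings*.

We will repeatedly need a form of the complementarity argument of Roth, Rothblum and Vande Vate [12].

**Claim 1.1.** *For all $x,y\in\mathbb R^E$,*
$$\sum_{e\in E}\big(y_es_e(x)+x_es_e(y)\big)+\frac12\sum_{w\in U\cup V}\Big(d_w(x)(1-d_w(y))+d_w(y)(1-d_w(x))\Big)=0.\tag{2}$$
*Suppose that $x$ and $y$ are fractional matchings, $s_e(x)\ge0$ for $e\in\operatorname{supp}y$, and $s_e(y)\ge 0$ for $e\in\operatorname{supp}x$. Then these inequalities hold with equality, and $d_w(x)=d_w(y)$ for every $w$.*

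*Proof.* Of two adjacent edges, exactly one dominates the other. Hence the first sum equals $\sum_w d_w(x)d_w(y)-x(E)-y(E)$, which gives (2). Under the further assumptions every product in (2) is non-negative, so every product is zero. □

In particular, all stable matchings cover the same nodes, and $s_e$ vanishes on $P$ if $e\in E_{st}$.

## 2 Rotations

We first recall the facts about rotations that we need; proofs can be found in [9], and a summary in [11]. We then use them to express the deviation of a vector from the affine hull of $P$ as a flow.

Let $M$ be a stable matching that covers $u\in U$. Let $\operatorname{next}_M(u)$ be the best edge $uv$ at $u$ that $M$ does not dominate at $v$, if there is one. A cycle $\rho=(v_1,u_1,\dots,v_k,u_k)$ is a *rotation exposed in $M$* if $u_iv_i\in M$ and $\operatorname{next}_M(u_i)=u_iv_{i+1}$ for every $i$, with indices modulo $k$. Replacing the *discarded* edges $u_iv_i$ by the *promoted* edges $u_iv_{i+1}$ is called *eliminating* $\rho$. It yields a stable matching $M/\rho$, which is worse at each $u_i$ and better at each $v_i$.

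The set $R$ of all rotations carries a partial order $\preceq$ with the following properties.

- There is a bijection $M\mapsto R_M$ from the stable matchings to the down-closed subsets of $R$. The $U$-optimal stable matching $M_U$ corresponds to $\emptyset$, and the $V$-optimal one $M_V$ to $R$.
- A rotation $\rho$ is exposed in $M$ if and only if it is minimal in $R\setminus R_M$, and then $R_{M/\rho}=R_M\cup\{\rho\}$.
- The rotations through any node form a chain. Consequently no stable edge lies strictly between the two edges of a rotation at a node.

Add a least element $\bot$ and a greatest element $\top$ to $R$, and let $X_M=R_M\cup\{\bot\}$. By the chain property, every edge $e=uv$ determines two elements $\alpha(e),\omega(e)\in R\cup\{\bot,\top\}$ such that, for every stable matching $M$,
$$M\text{ dominates }e\text{ at }v\iff\alpha(e)\in X_M,\qquad M\text{ dominates }e\text{ at }u\iff\omega(e)\notin X_M .$$
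Stability gives $\alpha(e)\preceq\omega(e)$. Let $D$ be the digraph on $R\cup\{\bot,\top\}$ in which each $e\in E$ is an arc from $\alpha(e)$ to $\omega(e)$. Its arcs between rotations are those of the usual rotation digraph.

**Theorem 2.1** ([9]). *The arcs of $D$ between rotations generate the order $\preceq$ on $R$.*

No arc enters $X_M$, and $e$ leaves $X_M$ exactly when $M$ dominates $e$ at both ends. For a stable edge this means $e\in M$, and for any other edge it means $s_e(M)=1$. Thus the edges promoted by $\rho$ are the stable arcs leaving $\rho$, and the edges discarded by $\rho$ are the stable arcs entering it.

There is no loop at a rotation. Indeed, suppose that $\alpha(uv)=\omega(uv)=\rho$, and let $\rho$ be exposed in $M$. Then $u$ is on $\rho$ and $\operatorname{next}_M(u)\le_u uv$, so $M/\rho$ dominates $uv$ at $u$, a contradiction. We call the loops at $\bot$ *low* edges and the loops at $\top$ *high* edges. It follows that $s_e$ vanishes on $P$ if and only if $e$ is stable, low or high.

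Define affine functions
$$t_e(x)=\begin{cases}s_e(x)&\text{if }e\in E_{st},\\ x_e&\text{otherwise.}\end{cases}$$
They all vanish on $P$. An affine function is *integral* if its coefficients and constant term are integers. Part (a) of the next lemma is due to Aprile, Cevallos and Faenza [1]. Prefix sums are used for a purpose similar to (b) in [16].

**Lemma 2.2.**

(a) *There is an affine bijection $z$ from $P$ onto the order polytope*
$$\{z\in\mathbb R^R:\ z_\rho\ge z_{\rho'}\text{ whenever }\rho'\text{ covers }\rho\text{ in }R\cup\{\bot,\top\}\},\tag{3}$$
*where $z_\bot=1$ and $z_\top=0$. It maps each stable matching $M$ to the incidence vector of $R_M$. On $P$ we have $x_e=z_{\alpha(e)}-z_{\omega(e)}$ for $e\in E_{st}$.*

(b) *Every integral affine function vanishing on $P$ is an integer combination of the functions $t_e$.*

(c) *The vectors $t(x)$, $x\in\mathbb R^E$, are exactly the vectors on the arcs of $D$ that satisfy flow conservation at every rotation.*

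*Proof.* Write $\equiv$ for congruence modulo integer combinations of the $t_e$. Let $\rho$ have discarded edges $e_i=u_iv_i$ and promoted edges $f_i=u_iv_{i+1}$. Then
$$x(<_{v_i}e_i)\equiv 1-x(\le_{u_i}e_i)\equiv 1-x(<_{u_i}f_i)\equiv x(\le_{v_{i+1}}f_i)\equiv x(<_{v_{i+1}}e_{i+1}).$$
So all these functions are congruent to $z_\rho(x):=x(\le_{v_2}f_1)$. At a stable matching $M$, this function is $1$ if $\rho\in R_M$ and $0$ otherwise.

For a stable edge $e=uv$ we obtain $x(\le_v e)\equiv z_{\alpha(e)}$ and $x(<_v e)\equiv z_{\omega(e)}$. The first congruence also holds when $\alpha(e)=\bot$, since then $e$ is the best stable edge at $u$. The second also holds when $\omega(e)=\top$, since then $e$ is the best stable edge at $v$. Therefore
$$x_e\equiv z_{\alpha(e)}-z_{\omega(e)}\quad(e\in E_{st}),\qquad x_e\equiv0\quad(e\notin E_{st}).$$
The vertices of (3) are the incidence vectors of the down-closed sets [14], so (a) follows. Moreover, every integral affine function of $x$ is congruent to an affine function of $z$. If the former vanishes on $P$, the latter is zero, because (3) is full-dimensional. This proves (b).

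Put $y=M$ in (2), where $M$ is a stable matching. The first sum is the total of $t(x)$ on the arcs leaving $X_M$, and the second does not depend on $M$. Comparing $M$ with $M/\rho$ gives conservation at $\rho$. These $|R|$ equations are independent, since every rotation is reachable from $\bot$ in $D$. By (a) and (b), the zero set of $t$ is $\operatorname{aff}P$, which has dimension $|R|$. Hence the image of $t$ has dimension $|E|-|R|$, and (c) follows. □

We will also use that the matrix of (3) is totally unimodular, and that for $R\neq\emptyset$ its inequalities define distinct facets [14].

## 3 Polyhedral results

### 3.1 Integer primal solutions

The main step is to show that internal stability rules out fractional vertices.

**Theorem 3.1.** *If $S(W,F)$ is internally stable, then each of its solutions is a convex combination of integer solutions.*

*Proof.* Let $x$ be a solution. Call an edge $e$ *violated* if $s_e(x)<0$; no edge of $F$ is violated. Delete from $G$ the violated edges with $x_e=0$. The solutions of $S(W,F)$ in the smaller graph are the old solutions that vanish on the deleted edges, so internal stability is preserved. We may therefore assume that $x_e>0$ for every violated edge.

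We will show that $x$ is a fractional matching and that no edge is violated. By Rothblum's theorem $x$ is then a convex combination of stable matchings, and these are integer solutions.

Let $E^*$ be the union of the integer solutions. Claim 1.1 applies to any two of them, so
$$s_e(N)=0\quad\text{for every integer solution }N\text{ and every }e\in E^*.\tag{4}$$
Let $H$ be obtained from $G$ by deleting the violated edges of $E^*$. Then $F\subseteq E(H)$, and the following holds.

> $(*)$ If $N\subseteq E(H)$ dominates every edge of $H$ and has degree at most $1$ on $W$, then $N$ is a stable matching of $G$ and contains no violated edge.

Indeed, such an $N$ is an integer solution. So it is a matching, no edge of $E^*$ blocks it, and it lies in $E^*\cap E(H)$.

**Step 1: $x$ is a fractional matching.** Let $Z=\{w: d_w(x)>1\}$, and suppose that $Z\ne\emptyset$. The set $Z$ is disjoint from $W$. No edge has both ends in $Z$, since adding $2$ to a stable matching on such an edge would give an integer solution that is not a matching.

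In $H$, split every node of $Z$ into leaves, one for each of its edges. Take a stable matching of the resulting graph and regard it as a set $N\subseteq E(H)$. Then $(*)$ applies to $N$. Furthermore, if an edge of $H$ has an end in $Z$, then $N$ dominates it at the other end.

Define $\bar x$ by
$$\bar x_g=\min\{1,x(\le_w g)\}-\min\{1,x(<_w g)\}\qquad(w\in Z,\ g\in\delta(w)),$$
and by $\bar x_g=x_g$ on the remaining edges. This is a fractional matching with $\bar x\le x$. Call $g$ *reduced* if $\bar x_g<x_g$; at least one edge is reduced. Let $g$ be a reduced edge, with ends $w\in Z$ and $w'\notin Z$. Then $x(\le_w g)>1$, so $g$ is not violated and belongs to $H$. Hence $N$ dominates $g$ at $w'$. Note also that $\bar x(\le_w g)=1$.

We claim that $s_e(\bar x)\ge0$ for every $e\in N$. If $\varphi(e)$ contains no reduced edge, this follows from $(*)$. Otherwise let $g\in\varphi(e)$ be reduced, with ends $w,w'$ as above. We cannot have $g<_{w'}e$, because the matching $N$ dominates $g$ at $w'$. Thus $g\le_w e$, and $\bar x(\varphi(e))\ge\bar x(\le_w g)=1$.

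Claim 1.1 now applies to $\bar x$ and $N$. At the end $w'\notin Z$ of a reduced edge it gives $d_{w'}(x)>d_{w'}(\bar x)=d_{w'}(N)=1$, a contradiction.

**Step 2: no edge is violated.** In this step, rotations and the edges $\operatorname{next}_M(\cdot)$ are taken in $H$. By $(*)$ and Claim 1.1, every stable matching $M$ of $H$ satisfies
$$d_w(x)=d_w(M)\ \ (w\in U\cup V),\qquad s_g(x)=0\ \ (g\in M),\qquad s_g(M)=0\ \ (g\in\operatorname{supp}x).\tag{5}$$
Suppose that $e=uv$ is violated. Then every such $M$ avoids $e$ and dominates it at exactly one end. Exchanging $U$ and $V$ if necessary, we may assume that some stable matching $M$ of $H$ dominates $e$ at $u$. Choose one with $R_M$ maximal.

We first show that a rotation is exposed in $M$. Let $L$ be the set of covered nodes $u'\in U$ with $x(>_{u'}M(u'))>0$. Since $x_e>0$, we have $u\in L$. By (5),
$$x(>_{u'}m)=x(<_{v'}m)\qquad\text{for every }m=u'v'\in M.\tag{6}$$
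Take $u'\in L$, and let $f$ be the worst edge of $\operatorname{supp}x$ at $u'$. Since $x(\le_{u'}f)=1$, the edge $f$ is not violated, so it belongs to $H$. It is worse than $M(u')$ at $u'$, so by (5) it is not dominated by $M$ at its other end. Hence $g=u'v''=\operatorname{next}_M(u')$ exists, and $g\le_{u'}f$.

We have $x(\le_{v''}g)>0$. This is clear if $x_g>0$. If $x_g=0$, it holds because $g$ is not violated while $x(\le_{u'}g)\le 1-x_f<1$. By (5) the node $v''$ is covered by $M$. As $g<_{v''}M(v'')$, equation (6) shows that the partner of $v''$ is in $L$. Iterating this map from $L$ to $L$, we find a rotation $\rho$ exposed in $M$.

Let $M'=M/\rho$. By the choice of $M$, the matching $M'$ dominates $e$ at $v$ and not at $u$. Thus both $u$ and $v$ are on $\rho$, and
$$M(u)<_u e<_u M'(u),\qquad M'(v)<_v e<_v M(v).$$
Write $\rho=(v_1,u_1,\dots,v_k,u_k)$ with $v=v_1$ and $u=u_j$. We eliminate only the part of $\rho$ that is cut off by $e$:
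$$N=\big(M\setminus\{u_iv_i: i\le j\}\big)\cup\{u_iv_{i+1}: i<j\}\cup\{e\}.$$
This matching covers the same nodes as $M$. At every covered node $w$, the edge $N(w)$ lies weakly between $M(w)$ and $M'(w)$.

Every edge $g=u'v'$ of $H$ has an end at which both $M$ and $M'$ dominate it. If $M$ dominates $g$ at $v'$, then so does $M'$. Otherwise $M$ dominates $g$ at $u'$, and so does $M'$, because $M'(u')$ is either $M(u')$ or $\operatorname{next}_M(u')$. It follows that $N$ dominates every edge of $H$, so $N$ is an integer solution.

Next, $s_g(N)=0$ for every $g\in\operatorname{supp}x$. For $g\in E^*$ this is (4). If $g\notin E^*$, then $g$ is an edge of $H$ outside $M\cup M'\cup N$. Both $M$ and $M'$ dominate it at one end, so by (5) neither dominates it at the other. The same is then true of $N$.

Now (2) with $y=N$ reduces to $\sum_{g\in N}s_g(x)=0$. Since $N\setminus\{e\}\subseteq M\cup M'$, equation (5) for $M$ and $M'$ gives $s_e(x)=0$. This contradicts the choice of $e$. □

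### 3.2 Integer dual solutions

The *slacks* of $S(W,F)$ are the affine functions $x_e$ $(e\in E)$, $1-d_w$ $(w\in W)$ and $s_e$ $(e\in F)$. Let $\mathcal C$ be the set of their non-negative integer combinations. The subsystem is TDI if and only if $cx-\mu\in\mathcal C$ whenever $c\in\mathbb Z^E$ and the minimum $\mu$ of $cx$ over the solutions is finite.

A slack is *tight* if it vanishes at every solution. The tight slacks define the affine hull of the solution set. Let $\Lambda$ be the additive group that they generate. Then
$$\Lambda\subseteq\mathcal C.\tag{7}$$
Indeed, if $\sigma$ is tight, then linear programming duality gives $-q\sigma\in\mathcal C$ for some integer $q\ge1$, and we can add $(q-1)\sigma$.

As in Xiao's treatment of the full system [16], the fact that slacks are $0$ or $1$ on stable matchings reduces the next theorem to functions that vanish on $P$. The new point is that any tight slacks which define $\operatorname{aff}P$, and include those of $x\ge0$, generate all integral functions of this kind.

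**Theorem 3.2.** *If $S(W,F)$ describes $P$, then it is TDI.*

*Proof.* We first prove that $t_e\in\Lambda$ for every $e$. For $e\notin E_{st}$ this holds because $x_e$ is a tight slack. Modulo these variables, every other tight slack equals $\pm s_f$ for a single stable edge $f$:

- If $1-d_w$ is tight, then $w$ is covered by the stable matchings. The worst stable edge $f$ at $w$ is the best stable edge at its other end, so $s_f$ reduces to $d_w-1$.
- If $e=uv$ is low, then $v$ is covered and $\varphi(e)\cap E_{st}=\delta(v)\cap E_{st}$. So $s_e$ reduces to $d_v-1$, and the previous argument applies. High edges are symmetric.
- For $s_e$ with $e\in E_{st}$ there is nothing to prove.

Let $B=\{e: t_e\notin\Lambda\}$. We have shown that every tight slack is an integer combination of functions $t_e$ with $e\notin B$.

Suppose that $B\neq\emptyset$. By flow conservation, no rotation is incident to exactly one arc of $B$. After identifying $\bot$ with $\top$, the undirected graph formed by $B$ has at most one node of degree $1$. It therefore contains a circuit, possibly a loop. By Lemma 2.2(c), the signed incidence vector of this circuit is $t(x)$ for some $x$. All tight slacks vanish at $x$, so $x\in\operatorname{aff}P$ and $t(x)=0$, a contradiction.

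Thus $B=\emptyset$. By Lemma 2.2(b) and (7), every integral affine function vanishing on $P$ belongs to $\mathcal C$. If $R=\emptyset$, then $P$ is a point and we are done.

Otherwise let $c\in\mathbb Z^E$ have minimum $\mu$ over $P$. By Lemma 2.2(a) and total unimodularity, $cx-\mu$ agrees on $P$ with a non-negative integer combination of the functions $z_\rho-z_{\rho'}$ from (3). Each of these defines a facet of $P$, so it agrees on $P$ with a positive multiple of a slack of $S(W,F)$. Both functions take only the values $0$ and $1$ on stable matchings, so the multiple is $1$. Hence $cx-\mu$ is the sum of a member of $\mathcal C$ and an integral affine function vanishing on $P$, and it belongs to $\mathcal C$. □

We can now prove the main result. Variables that are forced to be zero are handled as in [4] and [16].

**Theorem 3.3.** *Every internally stable subsystem $S(W,F)$ is TDI. Every exact subsystem describes $P$ and is TDI.*

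*Proof.* The second statement follows from Theorems 3.1 and 3.2. For the first, let $E^*$ be the union of the integer solutions, and let $G'=(U,V;F\cup E^*)$. The integer solutions are precisely the stable matchings of $G'$. So $S(W,F)$ is exact as a subsystem for $G'$, and it is TDI there.

By Theorem 3.1, the variables outside $G'$ are tight slacks. Let $c\in\mathbb Z^E$ have minimum $\mu$. An integer optimal dual solution for $G'$ expresses $cx-\mu$ as a member of $\mathcal C$ plus an integer combination of these variables. By (7), $cx-\mu\in\mathcal C$. □

**Corollary 3.4.**

(a) *Every exact subsystem is box-TDI.*

(b) *It can be decided in polynomial time whether $S(W,F)$ is exact.*

(c) *For every fractional matching $x\notin P$ there is an unstable matching all of whose blocking edges $e$ satisfy $s_e(x)<0$.*

*Proof.* The polytope $P$ is box-TDI [3], and every TDI description of a box-TDI polyhedron is box-TDI [5]. This gives (a). For (b), test by linear programming whether each omitted inequality is implied by $S(W,F)$. For (c), let $F=\{e:s_e(x)\ge0\}$. Then $S(U\cup V,F)$ does not describe $P$, so it is not exact. □

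### 3.3 Sufficient sets of stability constraints

Call $F\subseteq E$ *sufficient* if every matching that is not blocked by an edge of $F$ is stable, that is, if $S(U\cup V,F)$ is exact. We characterize these sets using a refinement $D^+$ of $D$.

Replace $\bot$ by *bottom nodes* $\bot_w$ $(w\in U\cup V)$, where $\bot_u=\bot_v$ if $uv\in M_U$. Replace $\top$ by *top nodes* $\top_w$, where $\top_u=\top_v$ if $uv\in M_V$. If the tail of an arc $uv$ was $\bot$ or $\top$, it becomes $\bot_v$ or $\top_v$ respectively. If its head was $\bot$ or $\top$, it becomes $\bot_u$ or $\top_u$. Finally, add a node $r$, with a *root arc* from every bottom node to $r$ and a root arc from $r$ to every top node.

By Lemma 2.2(c), each $t(x)$ extends uniquely to a circulation in $D^+$, possibly with negative entries, and every circulation arises in this way. Conservation gives the following values on the root arcs.

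- If $uv\in M_U$, the root arc leaving $\bot_v$ carries $1-d_v(x)$.
- If $uv\in M_V$, the root arc entering $\top_u$ carries $1-d_u(x)$.
- If $w$ is not covered by the stable matchings, the root arcs at $\bot_w$ and $\top_w$ carry $d_w(x)$ or $0$.

For example, if $m=uv\in M_U$, then the arcs of $E$ bring $x(<_u m)$ into $\bot_v$ and take $s_m(x)+x(>_v m)$ out of it. The difference is $1-d_v(x)$.

For a low edge $e=uv$, let $A(e)$ consist of the edges worse than $e$ at $v$ and the root arc leaving $\bot_v$. All these arcs leave $\bot_v$. For a high edge $e=uv$, let $A(e)$ consist of the edges worse than $e$ at $u$ and the root arc entering $\top_u$. All these arcs enter $\top_u$. In neither case does $A(e)$ contain a stable edge. With $t=t(x)$ we have
$$s_e(x)=\begin{cases}x(<_u e)-t(A(e))&\text{if }e\text{ is low},\\ x(<_v e)-t(A(e))&\text{if }e\text{ is high}.\end{cases}\tag{8}$$
The first term is a sum over non-stable arcs, which enter $\bot_u$ in the low case and leave $\top_v$ in the high case.

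The mixed graph $D_F$ is obtained from $D^+$ by deleting $A(e)$ for every low or high edge $e\in F$, and making the edges of $E_{st}\setminus F$ undirected. A *cycle* of $D_F$ is a circuit of the underlying multigraph that can be traversed with all its directed arcs pointing forward.

**Theorem 3.5.** *A set $F$ is sufficient if and only if*

(i) *$D_F$ has no cycle, and*

(ii) *whenever a rotation $\rho'$ covers a rotation $\rho$, some arc from $\rho$ to $\rho'$ belongs to $F\cup E_{st}$.*

*If $G$ has no isolated nodes, these conditions can be tested in $O(|E|^2)$ time.*

*Proof.* Let $Q$ be the solution set of $S(U\cup V,F)$. By Theorem 3.3, $F$ is sufficient if and only if $Q=P$.

On $\operatorname{aff}P$, the non-constant slacks are the non-constant functions $z_{\alpha(e)}-z_{\omega(e)}$ with $e\in F\cup E_{st}$. Every minimal rotation is entered by a stable arc from $\bot$, and every maximal rotation is left by a stable arc to $\top$. Comparing with the facets of (3), we see that (ii) is equivalent to $Q\cap\operatorname{aff}P=P$. This part is just the known description of the facets of $P$ [1, 6]. It remains to show that (i) is equivalent to $Q\subseteq\operatorname{aff}P$.

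Suppose that $D_F$ has a cycle, and choose $x$ so that $t(x)$ is the unit flow around it. This flow is non-negative except possibly on $E_{st}\setminus F$, and it is zero on the deleted arcs. By (8) and the values on the root arcs, $x$ satisfies every inequality of the subsystem that holds with equality throughout $P$. The other inequalities are strict at a relative interior point $x^*$ of $P$. Hence $x^*+\varepsilon(x-x^*)\in Q$ for small $\varepsilon>0$. The cycle contains an edge of $E$, so this point is not in $\operatorname{aff}P$.

Now assume (i). We first find a stable matching inside $F$. If the root arc at $\bot_v$ has been deleted, then the best low edge of $F$ at $v$ is present in $D_F$, and it leads from $\bot_v$ to another bottom node. By (i), every bottom node therefore has a directed path to $r$ through bottom nodes only. Symmetrically, $r$ has a directed path to every top node through top nodes only.

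Let $Y$ be the set of nodes from which a bottom node is reachable in $D_F-r$. It contains no top node, since a shortest path from the top nodes to the bottom nodes in $D_F-r$ would close a cycle with the paths just found. No arc between rotations has been deleted, so $Y\cap R$ is down-closed by Theorem 2.1. The corresponding stable matching $M$ consists of the stable arcs leaving $Y$. None of them is undirected, by the definition of $Y$. Thus $M\subseteq F$.

Let $x\in Q$ and $t=t(x)$. Claim 1.1, applied to $x$ and $M$, shows that $t$ vanishes on the root arcs and on the arcs leaving $Y$. No arc of $D^+$ enters $Y$. Negative values of $t$ occur only on $E_{st}\setminus F$. Reverse the arcs with negative value and change the sign of $t$ on them. This makes $t$ a non-negative circulation and fixes an orientation of $D_F$.

Let $T$ be the set of nodes in $Y$ through which positive flow passes, and suppose that $p\in T$. Some arc $a$ with positive flow leads from $p$ to a node of $T$. If $a$ is missing from $D_F$, then it was deleted because of a low edge, since its head is not a top node. In this case $p=\bot_v$ and $a\in A(e)$, where $e=uv$ is the best low edge of $F$ at $v$. By (8) we have $x(<_u e)>0$, so $\bot_u\in T$, and $e$ is an arc of $D_F$ from $p$ to $\bot_u$.

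Thus every node of $T$ has an arc to $T$ in the oriented $D_F$, and (i) forces $T=\emptyset$. Following arcs backwards and using high edges, we see in the same way that no flow passes through a node outside $Y$. Hence $t=0$ and $x\in\operatorname{aff}P$.

The rotations can be found in $O(|E|)$ time [9], and $|R|\le|E|$, so $D_F$ can be built within the stated bound. To test (i), delete each edge or arc of $D_F$ in turn and search for a path that closes a cycle with it. Condition (ii) says that the arcs of $F\cup E_{st}$ give the same reachability relation on $R$ as all arcs. Both tests take $O(|E|)$ graph searches. □

## 4 Negative results

Some assumption on the integer solutions is needed in Theorem 3.1. Take a $4$-cycle with consecutive edges $e,f,h,g$, where $f$ and $g$ both dominate $e$, and consider $S(U\cup V,\{e\})$. The vector that is $0$ on $e$ and $1/2$ elsewhere is a solution. It is not a convex combination of integer solutions, since the only integer solution containing $h$ is $\{e,h\}$.

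The remaining results use a common construction. Let $\Gamma$ be a digraph without loops or parallel arcs, in which every node ranks its outgoing arcs and, separately, its incoming arcs. For each node $i$ take an edge $m_i=u_iv_i$, and represent each arc $ij$ by the edge $u_jv_i$. At $v_i$, the edge $m_i$ is best and is followed by the arcs leaving $i$, in their given order. At $u_i$, the arcs entering $i$ come first, in their given order, and $m_i$ is worst. The edges $m_i$ form a stable matching $M$.

Since $\varphi(m_i)=\delta(u_i)$, the degree constraints and the stability constraints of $M$ together say that all degrees equal $1$. Equivalently, $x$ is a circulation on $\Gamma$, and $x_{m_i}$ is $1$ minus the flow entering $i$. This does not use non-negativity. For such an $x$ and an arc $a=ij$,
$$s_a(x)=x(\text{arcs entering }j\text{ before }a)-x(\text{arcs leaving }i\text{ after }a).\tag{9}$$
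In particular, the matchings that no edge of $M$ blocks correspond to the families of node-disjoint directed cycles of $\Gamma$.

**Theorem 4.1.** *The following problems are NP-complete for bipartite preference systems.*

(a) *Given $F\subseteq E$ and $f\in E$, decide whether some matching is blocked by $f$ but by no edge of $F$.*

(b) *Given $k$, decide whether there is a sufficient set with at most $k$ edges.*

*Proof.* Membership in NP is clear for (a), and follows from Theorem 3.5 for (b). We reduce from satisfiability and from directed feedback node set [10].

(a) Given a formula in conjunctive normal form, take nodes $p,p',q$ and a node for each variable, each literal and each clause. Take also a node $(K,\ell)$ for each literal $\ell$ of each clause $K$. Put two opposite arcs between $p$ and $p'$, between $K$ and each $(K,\ell)$, and between each variable and each of its two literals. Add *one-way* arcs from $p$ to $q$, from $p$ to every clause, and from each $(K,\ell)$ to $\ell$. The only directed cycles are the $2$-cycles.

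Rank the one-way arcs before the other arcs at their tails and after the other arcs at their heads. By (9), a one-way arc blocks a family of cycles exactly when the family covers its tail but not its head. Let $f=pq$, and let $F$ consist of $M$ and the other one-way arcs.

A family blocked by $f$ and by no edge of $F$ covers $p$. Hence it covers every clause, and therefore a literal of every clause. It cannot cover both literals of a variable, so the formula is satisfiable. Conversely, given a satisfying assignment, take the cycle through $p$, the cycles through the true literals, and for each clause $K$ the cycle through one node $(K,\ell)$ with $\ell$ true.

(b) Obtain $\Gamma$ from a given digraph by adding a node $q$ and an arc $iq$ from every other node $i$, ranked first among the arcs leaving $i$. This arc blocks every family that covers $i$. So $M$ is the only stable matching, and $M\cup\{iq:i\in I\}$ is sufficient for every feedback node set $I$.

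Conversely, let $F$ be sufficient. A stable matching of $(U,V;F)$ is then stable in $G$, so $M\subseteq F$. The tails of the arcs in $F$ form a feedback node set, since by (9) a cycle avoiding them would not be blocked by any edge of $F$. Hence the minimum size of a sufficient set is $|M|$ plus the minimum size of a feedback node set. □

Finally, the non-negativity constraints cannot be treated like the others.

**Claim 4.2.** *There is a preference system, and a subset of Rothblum's inequalities omitting three non-negativity constraints, whose integer solutions are precisely the stable matchings but whose solution set is not $P$.*

*Proof.* Let $\Gamma$ have nodes $1,\dots,7$ and arcs
$$16,\ 13,\ 15,\quad 21,\ 27,\ 24,\ 25,\quad 63,\ 74,\ 34 .$$
Outgoing arcs are ranked as listed. The incoming arcs are ranked $63,13$ at node $3$, then $74,24,34$ at node $4$, and arbitrarily elsewhere. Keep all degree constraints, the stability constraints of $M\cup\{13,24\}$, and all non-negativity constraints except those of $27$, $74$ and $25$.

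By (9), $s_{13}=x_{63}-x_{15}$ and $s_{24}=x_{74}-x_{25}$. Conservation at nodes $3$, $4$ and $5$ gives
$$s_{13}+s_{24}+x_{13}+x_{24}=0,$$
so all four terms vanish. Consequently, for some $\tau$,
$$x_{15}=x_{16}=x_{63}=x_{34}=\tau,\qquad x_{25}=x_{27}=x_{74}=-\tau,\qquad x_{21}=2\tau .$$
Since $x_{m_1}=1-2\tau$, the remaining constraints amount to $0\le\tau\le 1/2$. The solution set is therefore a segment whose only integer point is $M$. Every stable matching is an integer solution, so $P=\{M\}$. □
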